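# Heavy tails without long-range correlations in fluctuating two-well landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow modulation of a potential landscape has been proposed as the common origin of heavy-tailed dwell times, $f(t)\sim t^{-\mu}$, and long-range correlations, $C(t)\sim t^{-\gamma}$, in animal behavior. The adiabatic theory predicts $\gamma=\mu-2$. We determine how far this prediction extends for two wells whose bounded hopping rates are driven, without feedback, by a stationary reversible Markov process. No separation of timescales is assumed. We first bound the Laplace transform of the covariance from below by that of the survival probability, with an optimal universal constant. Dwell times of infinite variance therefore force non-integrable correlations. We then show that this is the exact limit. Every adiabatic dwell-time tail of finite variance occurs in a non-ergodic landscape with exponentially decaying correlations. Finally, exponents $\mu>2$ and $\gamma>0$ occur together if and only if $\gamma\le\mu-2$ or $\mu>3$. Every allowed pair is realized by a single ergodic Langevin mode.

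## I. Introduction

An animal that alternates between two behaviors, such as the runs and pirouettes of *C. elegans*, produces a binary time series. Memory in this series is commonly measured in two ways: by the density $f(t)$ of the time spent in a behavior, and by the autocorrelation function $C(t)$. A theory that predicts one from the other can be tested with no adjustable exponent.

Costa, Sridhar, Wyart and Vergassola [1] developed such a theory. Behaviors are wells of a potential, which is deformed by a hidden mode obeying its own Langevin equation. When the mode is treated as frozen, the hopping rate $\omega$ has a fixed law $\mathsf P$, and a symmetric double well has

$$
f(t)\propto\int\omega^2e^{-\omega t}\,\mathsf P(d\omega),\qquad C(t)=\int e^{-2\omega t}\,\mathsf P(d\omega). \tag{1}
$$

If these functions decay as $t^{-\mu}$ and $t^{-\gamma}$, then

$$
\gamma=\mu-2. \tag{2}
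$$

This calculation neglects the motion of the hidden mode and keeps a single hopping rate. One would like to remove both restrictions, and there is reason to hope that half of Eq. (2) survives. A theorem of Hammond, Mossel and Pete [2] gives $\gamma\le\mu-2$ for any binary observable of a reversible Markov process. However, a hidden mode that tilts the wells without feeling their occupancy breaks detailed balance of the joint dynamics, even when the mode itself is at equilibrium.

Here we settle the question for the two-state hopping description. The answer changes at $\mu=3$, where the variance of the dwell time becomes finite. Section II proves a sharp lower bound on correlations, which gives $\gamma\le\mu-2$ for $\mu\le3$. Section III constructs landscapes showing that for $\mu>3$ there is no relation between the exponents.

## II. Dwell times of infinite variance force long-range correlations

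### A. Two wells driven by hidden modes

Let $s_t$ be a stationary reversible Markov process with law $\pi$ and self-adjoint generator $L$ on $L^2(\pi)$. It may have any dimension and any relaxation times, and some of its coordinates may be frozen. The behavior $\eta_t\in\{0,1\}$ hops according to

$$
1\to0\ \text{ at rate } a(s_t),\qquad 0\to1\ \text{ at rate } b(s_t),
$$

where $a,b\ge0$ are bounded. The behavior does not affect $s_t$. We take the pair $(s_t,\eta_t)$ to be stationary, with a positive mean rate $\Phi$ of entries into well 1. We call such a system a *fluctuating landscape*.

Write $p=P(\eta_0=1)$ and $q=1-p$, and define

$$
c(t)=\operatorname{Cov}(\eta_0,\eta_t),\qquad C(t)=\frac{c(t)}{pq},\qquad S(t)=P(\eta_r=1\text{ for all }0\le r\le t).
$$

Let $D$ be the duration of a visit to well 1 and $f$ its density. Each visit is counted once, as in Eq. (1). Then $-S'(t)=\Phi\,P(D>t)$ (Appendix A), so $D$ has finite mean and a power law must have $\mu>2$. Hats denote Laplace transforms. In the theorems and proofs, $\sim$ means that the ratio tends to one.

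### B. A sharp lower bound on the correlation function

**Theorem 1.** *Every fluctuating landscape satisfies*

$$
\hat c(z)\ \ge\ \tfrac12\,q^2\,\hat S(z)\qquad\text{for all }z>0. \tag{3}
$$

*No constant larger than $1/2$ holds for all landscapes, even if the hidden mode is restricted to finite birth–death chains.*

The proof is in Appendix B.

**Corollary.** *If $E[D^2]=\infty$, then $C$ is not integrable. If $f(t)\sim Kt^{-\mu}$ with $K>0$ and $2<\mu\le3$, and if $C(t)=O(t^{-\gamma})$, then $\gamma\le\mu-2$.*

*Proof.* We have $S(t)\ge\Phi\int_t^\infty P(D>r)\,dr$, so $\int_0^\infty S\ge\Phi E[D^2]/2$. Letting $z\to0$ in Eq. (3) gives the first claim. In the second case, $\hat S(z)$ grows at least as $z^{\mu-3}$ for $\mu<3$, and at least as $\log(1/z)$ for $\mu=3$. If $\gamma>\mu-2$, then $\hat c(z)$ is of smaller order, which contradicts Eq. (3). ∎

For $\mu<3$, the inequality between exponents also follows from the elementary bound $q^2t^2S(t)\le\operatorname{Var}\int_0^t\eta_r\,dr$. Equation (3) and the infinite-variance criterion, in contrast, fail for general stationary signals.

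To see this, let $\eta_t$ indicate that $\cos(\Omega t+\varphi)>0$, with $\Omega$ standard Gaussian and $\varphi$ an independent uniform phase. This signal has

$$
f(t)\propto t^{-3}e^{-\pi^2/(2t^2)},\qquad C(t)=\frac{8}{\pi^2}\sum_{n\ge1\text{ odd}}n^{-2}e^{-n^2t^2/2}.
$$

It violates Eq. (3) with any positive constant.

## III. Dwell times of finite variance can be hidden from correlations

A counterexample to Eq. (2) must tilt the wells. Suppose that $a=b>0$, and put $Z_t=\exp(-\int_0^ta(s_r)\,dr)$. Then $2S(t)=E[Z_t]$ and $C(t)=E[Z_t^2]$, while reversibility gives $2S(2t)=E[E(Z_t\mid s_0)^2]$. Hence

$$
2S(2t)\le C(t)\le2S(t).
$$

For symmetric wells, power laws therefore obey Eq. (2) at any speed of modulation.

### A. A landscape with slow anti-correlations

A slow mode enters $C(t)$ through the product of two overlaps. One measures how the present well reflects the mode, and the other measures how the mode predicts future wells. Under joint detailed balance they coincide, so their product is nonnegative. In a corrugated, tilting landscape they can have opposite signs.

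**Lemma.** *For each $0<\lambda\le1/16$ there are two landscapes, each driven by one Brownian motion, with $p=1/2$ and rates in $[1/4,9/4]$, such that*

$$
C(t)=A(\lambda)e^{-\lambda t}+O(e^{-t/2}) \tag{4}
$$

*uniformly in $\lambda$. Their amplitudes are continuous in $\lambda$ and satisfy, respectively,*

$$
\tfrac1{50}\le A_{\rm pos}(\lambda)\le1,\qquad 10^{-4}\lambda\le-A_{\rm neg}(\lambda)\le\lambda.
$$

The rates are explicit trigonometric polynomials, given in Appendix C.

### B. Cancelling the correlations of a frozen double well

By the Lemma, cancelling the contribution of symmetric wells of weight $\mathsf P(d\omega)$ requires corrugated landscapes of weight comparable to $\mathsf P(d\omega)/\omega$. The total weight needed is finite precisely when the density in Eq. (1) has finite variance.

**Theorem 2.** *Let $\mathsf P$ be a probability law on a bounded interval $(0,\omega_0]$, and put $f_{\mathsf P}(t)=\int\omega^2e^{-\omega t}\,\mathsf P(d\omega)$. A fluctuating landscape with*

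$$
f(t)=Kf_{\mathsf P}(t)+O(e^{-t/4}),\qquad C(t)=O(e^{-\lambda_0t})
$$

*for some $K,\lambda_0>0$ exists if and only if $\int\omega^{-1}\,\mathsf P(d\omega)<\infty$. In that case it can be obtained from the frozen model (1) by adding hidden states of arbitrarily small total probability.*

*Proof.* Since $\int t^2f_{\mathsf P}(t)\,dt=2\int\omega^{-1}\,d\mathsf P$, necessity follows from the Corollary.

For sufficiency, take $\lambda_0\le1/16$ and set

$$
\mathsf P'(d\omega)=\mathbf 1_{\{2\omega\le\lambda_0\}}\,\frac{\mathsf P(d\omega)}{|A_{\rm neg}(2\omega)|}.
$$

Its mass $m$ is finite and tends to zero with $\lambda_0$. Draw a frozen label from the disjoint union of $\mathsf P$ and $\mathsf P'$, normalized by $1+m$. A label from $\mathsf P$ gives $a=b=\omega$. A label from $\mathsf P'$ gives the negative landscape of the Lemma with $\lambda=2\omega$.

Every component has $p=1/2$, so the correlations add:

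$$
(1+m)\,C(t)=\int_{2\omega>\lambda_0}e^{-2\omega t}\,\mathsf P(d\omega)+O(e^{-t/2}).
$$

The added components have $a\ge1/4$, so they contribute $O(e^{-t/4})$ to $f$ by Eq. (A3). ∎

In the double well of Ref. [1], $s$ is Gaussian with variance $T_s$, and the Kramers rate is $\omega=\omega_0e^{-s^2/T_x}$. The condition of Theorem 2 then reads

$$
T_s<T_x/2.
$$

The correlation simulations in Ref. [1] use $T_s\ge1.25\,T_x$. In that range, no fluctuating landscape with the same dwell-time tail has integrable correlations.

### C. All pairs of exponents with one Langevin mode

In Theorem 2 the cancellation takes place between different realizations. It can also take place along a single trajectory, with a one-dimensional hidden mode of the form used in Ref. [1]:

$$
ds_t=-V'(s_t)\,dt+\sqrt2\,dW_t. \tag{5}
$$

**Theorem 3.** *Let $\mu>2$ and $\gamma>0$. A fluctuating landscape with $f(t)\sim K_1t^{-\mu}$ and $C(t)\sim K_2t^{-\gamma}$ for some $K_1,K_2>0$ exists if and only if*

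$$
\gamma\le\mu-2\qquad\text{or}\qquad\mu>3.
$$

*Each such pair is realized by an ergodic diffusion (5) on $\mathbb R$, with smooth $V$, bounded $V'$, and smooth positive bounded rates. Both wells have dwell exponent $\mu$. If $\mu>3$ and $\gamma>1$, there is also such an example with $K_2<0$.*

The construction, in Appendix D, places increasingly deep symmetric wells along the positive half-line. The landscapes of the Lemma are placed along the negative half-line.

## IV. Discussion

For hopping between two wells, the adiabatic relation (2) extends as an inequality throughout $2<\mu\le3$ and no further. Beyond $\mu=3$, a mismatch between the measured exponents does not by itself rule out a fluctuating landscape. Equation (3) supplies a test that remains valid. A stationary signal that violates it cannot be produced by reversible hidden modes without feedback, however many there are. For example, an alternating renewal signal whose dwell times have finite squared coefficients of variation $v_1$ and $v_0$ must satisfy $v_1+2v_0\ge1$, by Eq. (B6).

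Relation (2) is classical for renewal signals [3], and heavy-tailed renewal forcing has recently been analyzed at all orders of correlation [4]. For point processes, dependence between successive intervals is known to break an analogous scaling law [5]. In our setting the dependence must be generated by an equilibrium hidden process.

The closest general result is that of Hammond, Mossel and Pete [2]. For reversible Markov processes, they show that $C(t)=O(t^{-\gamma})$ implies $S(t)\le t^{-\gamma+o(1)}$. Without reversibility, they assume instead that the variance of the conditional mean, given the full initial state, decays. Theorem 3 shows that ordinary correlations cannot replace this assumption when $\gamma>1$, even for one bit driven by a one-dimensional equilibrium diffusion.

Under joint detailed balance, the classical Dirichlet principle gives Eq. (3) with constant $1$. Out of equilibrium, the variational bounds on correlation times of Dechant, Garnier-Brun and Sasa [6] involve the entropy production or the geometry of the currents. Equation (3) requires neither. Its proof combines the standard martingale representation of a variance [7] with time reversal of the hidden process alone.

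The results have several limitations. They concern the two-state reduction, and we have not treated motion within the wells or more than two wells. The constant $1/2$ is optimal uniformly in $p$, and may be improvable at fixed $p$. The counterexamples are tuned, so they show what the model permits and say nothing about what is typical. Exponential decay is obtained with a frozen coordinate, while the ergodic examples give any prescribed power.

Finally, the negative tails in Theorem 3 belong to the ensemble correlation function. They differ from the anti-correlations in Ref. [1], which arise from estimating the mean over a finite recording.

## Appendix A: Correlations and dwell times in a fluctuating landscape

Let $\langle\cdot\rangle$ and $\langle\cdot,\cdot\rangle$ denote the mean and inner product under $\pi$, and let $P_t=e^{tL}$. Put

$$
k=a+b,\quad \rho(s)=P(\eta_0=1\mid s_0=s),\quad u=\rho-p,\quad g=qb-pa,\quad w=q^2\rho+p^2(1-\rho).
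$$

Testing the joint generator on functions $\eta\,\phi(s)$ shows that stationarity is equivalent to

$$
(k-L)\rho=b,\qquad\text{or equivalently}\qquad(k-L)u=g. \tag{A1}
$$

Given the hidden path and $\eta_0$, the mean $y_t$ of $\eta_t-p$ solves $\dot y=g-ky$. Set $B_t=e^{t(L-k)}1$. Solving this equation, and using the Feynman–Kac formula and the symmetry of $P_t$, gives for any measurable set $I$

$$
E[(\eta_0-p)(\eta_t-p);\,s_0\in I]=\langle\mathbf 1_Iw,B_t\rangle+\int_0^t\langle P_{t-r}(\mathbf 1_Iu),\,gB_r\rangle\,dr. \tag{A2}
$$

Similarly, $S(t)=\langle\rho,e^{t(L-a)}1\rangle$. Visits to well 1 begin with intensity $b(1-\rho)=(a-L)\rho$. Therefore $-S'(t)=\Phi P(D>t)$, and

$$
\Phi f(t)=E\Big[b(s_0)\,(1-\rho(s_0))\,e^{-\int_0^ta(s_r)dr}\,a(s_t)\Big]. \tag{A3}
$$

To build examples, we read Eq. (A1) backwards. Choose a bounded $k>0$ and a function $u$ in the domain of $L$, with $\langle u\rangle=0$ and $|u|\le1/2$. Define

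$$
g=(k-L)u,\qquad a=k/2-g,\qquad b=k/2+g. \tag{A4}
$$

If $|g|\le k/4$, both rates lie in $[k/4,3k/4]$, and $\rho=1/2+u$ is stationary. In this case $p=1/2$, $w=1/4$ and $C=4c$.

## Appendix B: Proof of the lower bound

Fix $z>0$. Let $H=z+k-L$ and $R=H^{-1}$, and define the bounded functions

$$
h=R1,\qquad G=(z-L)^{-1}(gh),\qquad\theta=(z+a-L)^{-1}1.
$$

Appendix A gives

$$
\hat c=\langle w,h\rangle+\langle u,G\rangle,\qquad\hat S=\langle\rho,\theta\rangle.
$$

**A symmetric measure.** We may view $\eta$ as being set to 1 at rate $b$ and to 0 at rate $a$, whatever its current value. The sequence of these instructions is reversible in time, although the joint process need not be. Two further types of instruction account for the Laplace variable.

For $i=1,2,3,4$, define the rates and values

$$
\omega_i=b,\ a,\ z\rho,\ z(1-\rho),\qquad\epsilon=1,\ 0,\ 1,\ 0.
$$

Write $\bar\epsilon=1-\epsilon$ and $y=\epsilon-p$. For a function $\phi(s,i)$, let $J\phi=\sum_i\omega_i\,\phi(\cdot,i)$. Then $J1=H1$, and $J\epsilon=H\rho$ by Eq. (A1). Thus

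$$
RJ1=1,\qquad RJ\epsilon=\rho,\qquad RJy=u,\qquad RJ(y^2)=w.
$$

Define a positive measure $\nu$ on triples consisting of an initial instruction, a duration $\ell$ and a final instruction:

$$
\nu[\Xi]=\int_0^\infty d\ell\;E\Big[\sum_{i,i'}\omega_i(s_0)\,\omega_{i'}(s_\ell)\,e^{-z\ell-\int_0^\ell k(s_r)dr}\;\Xi\big((s_0,i),\ell,(s_\ell,i')\big)\Big].
$$

In this appendix, a prime denotes evaluation at the final instruction. Since $s_t$ is reversible, $\nu$ is invariant under exchange of the two ends. For bounded $\phi$ and $\psi$,

$$
\nu[\phi\,\ell^n\,\psi']=n!\,\langle J\phi,R^{n+1}J\psi\rangle. \tag{B1}
$$

**The covariance as a square.** Let $F=yh+G$ for $i=1,2$, and $F=0$ for $i=3,4$. Then $JF=gh+kG=HG$, so $RJF=G$. Put

$$
M=\ell y+F'-F.
$$

For any bounded $\chi$ that vanishes for $i=3,4$, Eq. (B1) gives

$$
\nu[\chi M]=\big\langle J\big(\chi\,(yh+G-F)\big)\big\rangle=0. \tag{B2}
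$$

Taking $\chi=F$ and using $\nu[F'^2]=\nu[F^2]$, we obtain

$$
\nu[M^2]=\nu[(M+F)^2]-\nu[F^2]=\nu[\ell^2y^2]+2\nu[y\ell F']=2\hat c. \tag{B3}
$$

**The survival probability.** Let $\Theta=\theta$ for $i=1$, and $\Theta=0$ otherwise. Since $H\theta=1+b\theta$, we have $RJ\Theta=\theta-h$. Define

$$
\Psi=\nu[\Theta\ell]=\langle b\theta,h\rangle,\qquad X=\nu[\Theta\,\ell\,\bar\epsilon'].
$$

By Eq. (B1),

$$
\hat S=\langle\rho,h\rangle+\langle\rho,\theta-h\rangle=\tfrac12\nu[\epsilon\ell^2]+\Psi-X. \tag{B4}
$$

We also have $\tfrac12\nu[(\Theta-\Theta')^2]=\langle b\theta^2\rangle-\langle b\theta,\theta-h\rangle=\Psi$. Because $\Theta$ vanishes when $\epsilon=0$, the inequality $(\Theta-\Theta')^2\ge\Theta^2\bar\epsilon'+\Theta'^2\bar\epsilon$ holds pointwise. Hence

$$
\Psi\ge\nu[\Theta^2\bar\epsilon']. \tag{B5}
$$

**The comparison.** The symmetric part of $M$ is $Y=\ell(y+y')/2$. Take the test function

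$$
N=Y+\tfrac q2(\Theta'-\Theta).
$$

The function $N+q\Theta$ is symmetric, and $\nu[M\Theta]=0$ by Eq. (B2). Symmetric and antisymmetric functions are orthogonal under $\nu$, so

$$
\nu[MN]=\nu[Y^2]+q\,\nu[Y\Theta],\qquad\nu[N^2]=\nu[Y^2]+\tfrac12q^2\Psi.
$$

Expanding $\nu[(M-N)^2]\ge0$ and using Eq. (B3) yields

$$
\hat c\ge\tfrac12\nu[Y^2]+q\,\nu[Y\Theta]-\tfrac14q^2\Psi.
$$

Now $Y\Theta=\ell\Theta(q-\bar\epsilon'/2)$, so $\nu[Y\Theta]=q\Psi-X/2$. Moreover, $\nu[y\ell^2y']=2\langle u,Ru\rangle\ge0$, so

$$
\tfrac12\nu[Y^2]\ge\tfrac14\nu[\ell^2y^2]=\tfrac14q^2\nu[\epsilon\ell^2]+\tfrac14p^2\nu[\ell^2\bar\epsilon'].
$$

Subtracting $q^2/2$ times Eq. (B4) and applying Eq. (B5), we find

$$
\hat c-\tfrac12q^2\hat S\ \ge\ \tfrac14p^2\nu[\ell^2\bar\epsilon']+\tfrac14q^2\Psi-\tfrac12pqX\ \ge\ \tfrac14\nu\big[\bar\epsilon'\,(p\ell-q\Theta)^2\big]\ \ge\ 0.
$$

This proves Eq. (3).

**Optimality.** Let $s_t$ be the chain on $\{0,\dots,n\}$ with upward rate $\delta>0$ and downward rate 1. Take $a=\mathbf 1_{\{s=n\}}$ and $b=\mathbf 1_{\{s=0\}}$. Well 1 is always entered at $s=0$ and left at $s=n$, so $\eta$ is an alternating renewal process.

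Let $D_1,D_0$ be its dwell times, $v_1,v_0$ their squared coefficients of variation, and $T=ED_1+ED_0$. The renewal–reward variance formula [8] gives

$$
2\hat c(0^+)=\lim_{t\to\infty}\frac1t\operatorname{Var}\int_0^t\eta_r\,dr=\frac{q^2\operatorname{Var}D_1+p^2\operatorname{Var}D_0}{T}.
$$

Since $2\hat S(0^+)=E[D_1^2]/T$ and $q\,ED_1=p\,ED_0$, it follows that

$$
\frac{\hat c(0^+)}{q^2\hat S(0^+)}=\frac{v_1+v_0}{1+v_1}. \tag{B6}
$$

The expected remaining time in well 1 is largest at $s=0$, because a path from $0$ to $n$ visits every state. Therefore

$$
E[D_1^2]=2E\int_0^{D_1}(D_1-t)\,dt\le2(ED_1)^2,
$$

so $v_1\le1$. As $\delta\to0$, the moments of $D_0$ converge to those of a sum of $n+1$ independent unit exponentials, so $v_0\to1/(n+1)$.

For $v_0,v_1\le1$, the ratio (B6) is at most $(1+v_0)/2$. This can be made arbitrarily close to $1/2$. ∎

## Appendix C: Corrugated landscapes with one slow mode

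Put $\kappa=\sqrt\lambda\le1/4$. The hidden state is a uniformly distributed point $(\xi,\varphi)$ of the torus, moving as $d\xi=\sqrt2\,dW$ and $d\varphi=\kappa\,d\xi$. Thus $L=(\partial_\xi+\kappa\partial_\varphi)^2$.

Use Eq. (A4) with $k=2+\cos\xi$, and with $u$ equal to one of

$$
U_{\rm pos}=\tfrac1{10}\cos\varphi,\qquad U_{\rm neg}=\tfrac1{10}\Big(\tfrac\kappa{11}\cos\varphi-\sin\xi\sin\varphi\Big).
$$

Both satisfy

$$
|U|+|LU|\le\tfrac1{10}\Big(2+\kappa^2+\tfrac{\kappa+\kappa^3}{11}\Big)<0.21. \tag{C1}
$$

Since $k\ge1$, this gives $|g|\le k/4$.

The function $\cos\varphi$ is an eigenfunction of $-L$ with eigenvalue $\lambda$. The function $\sin\xi\sin\varphi$ is a sum of eigenfunctions with eigenvalues $(1\pm\kappa)^2\ge9/16$. Also, $B_r$ depends only on $\xi$, and $0<B_r\le e^{-r}$.

Equation (A2) therefore gives Eq. (4), uniformly in $\lambda$, with

$$
A=4u_1\langle h\cos\varphi,g\rangle,\qquad h=\int_0^\infty e^{\lambda r}B_r\,dr=(k-\lambda-\partial_\xi^2)^{-1}1.
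$$

Here $u_1$ is the coefficient of $\cos\varphi$ in $u$. The function $h$ depends continuously on $\lambda$ and satisfies $0<h\le16/15$.

Direct differentiation gives

$$
(k-L)(h\cos\varphi)=(1+2\lambda h)\cos\varphi+2\kappa h'\sin\varphi.
$$

Pairing with $u$, and using $\langle h'\sin\xi\rangle=-\langle h\cos\xi\rangle$, we obtain

$$
A_{\rm pos}=\frac{1+2\lambda\langle h\rangle}{50},\qquad A_{\rm neg}=\frac{\lambda}{550}\left[\frac{1+2\lambda\langle h\rangle}{11}+2\langle h\cos\xi\rangle\right]. \tag{C2}
$$

The bounds on $A_{\rm pos}$ and the bound $|A_{\rm neg}|\le\lambda$ follow at once.

To find the sign of $A_{\rm neg}$, apply the Cauchy–Schwarz inequality for the positive operator $k-\lambda-\partial_\xi^2$ to $h$ and $\phi=1-\frac13\cos\xi$:

$$
\langle h\rangle\ge\frac{\langle\phi\rangle^2}{\langle\phi,(k-\lambda-\partial_\xi^2)\phi\rangle}=\frac{18}{19(2-\lambda)-5}\ge\frac{12}{11(2-\lambda)}.
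$$

Averaging the equation for $h$ then gives

$$
\langle h\cos\xi\rangle=1-(2-\lambda)\langle h\rangle\le-\tfrac1{11}.
$$

Since $1+2\lambda\langle h\rangle\le17/15$, the bracket in Eq. (C2) is at most $-13/165$. Hence $A_{\rm neg}\le-10^{-4}\lambda$. ∎

For $\kappa=1/j$ with an integer $j\ge4$, the same formulas hold on the circle $(\xi,\varphi)=(s,s/j)$, with $s$ uniform modulo $2\pi j$. Indeed, every average above involves only terms $\phi(\xi)e^{im\varphi}$ with $|m|\le2$. These have the same mean on that circle as on the torus.

## Appendix D: Realizing the exponents with one Langevin mode

Necessity in Theorem 3 is the Corollary. For sufficiency, put $\alpha=\mu-2$ and fix an integer $n>\gamma+2$. Indices run over $j\ge j_0$, where $j_0\ge4$ will be taken large.

**Weights.** Choose a profile $U$ and a number $\beta$ as follows.

| Case | $U$ | $\beta$ |
|---|---|---|
| $\gamma\le\alpha$ | $U_{\rm pos}$ | $2$ |
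| $\gamma>\alpha>1$ | $U_{\rm neg}$ | $1/2$ |
| Negative tail, $\alpha>1$ and $\gamma>1$ | $U_{\rm neg}$ | $-1$ |

Let $A_j$ be the amplitude of that profile at $\kappa=1/j$. Define

$$
m_j^+=j^{-1-2\alpha},\qquad m_j^-=\frac{\beta j^{-1-2\gamma}-m_j^+}{A_j}. \tag{D1}
$$

By the Lemma, $m_j^-$ is positive. In the three cases it is comparable to $j^{-1-2\gamma}$, $j^{1-2\alpha}$ and $j^{1-2\min(\alpha,\gamma)}$, respectively. Both sequences are therefore summable.

**The potential.** Take intervals $I_j^+\subset[1,\infty)$ and $I_j^-\subset(-\infty,0]$ of length $d_j=2\pi j2^j$. Place them outward in order of $j$, separated by gaps of length one, with central gap $[0,1]$.

Set $e^{-V}=m_j^\pm/(Zd_j)$ on $I_j^\pm$. Interpolate $V$ across each gap with a fixed smooth monotone profile that is flat at its ends, and choose $Z$ so that $\int e^{-V}=1$.

Neighboring values of $V$ differ by a bounded amount, so $V'$ is bounded. The diffusion (5) is thus non-explosive, reversible and ergodic. Each $I_j^\pm$ has probability $m_j^\pm/Z$, and the adjacent gaps have probability $O(2^{-j})$.

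**The rates.** Let $k=2+\cos s$ for $s\le0$, and $k=j^{-2}$ on $I_j^+$. Interpolate so that $k$ is smooth on $\mathbb R$ and nonincreasing for $s\ge0$.

The trigonometric polynomial $U_j(s)=U(s,s/j)$ has frequencies among $1/j$ and $1\pm1/j$. Let $\psi_j$ be the trigonometric polynomial of mean zero with $\psi_j^{(2n)}=U_j$. Its derivatives of orders $0$ through $2n+2$ are $O(j^{2n})$.

Choose a smooth cutoff $0\le\chi_j\le1$, supported inside $I_j^-$ and equal to one except within $j^{2n+1}$ of the ends. Its derivatives of orders $1$ through $2n+2$ can be taken to be $O(j^{-2n-1})$. Since $V$ is constant on $I_j^-$, we may set

$$
u_j=(\chi_j\psi_j)^{(2n)}=L^n(\chi_j\psi_j),\qquad u=\sum_ju_j.
$$

Leibniz's rule and Eq. (C1) give

$$
|u_j|+|Lu_j|\le0.21+O(1/j)\le\tfrac14
$$

for large $j_0$. The series for $u$ and $Lu$ converge in $L^2(\pi)$, and $\langle u\rangle=0$. Since $k\ge1$ on the support of $u$, Eq. (A4) defines smooth rates in $[k/4,3k/4]$. The spectral theorem also gives

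$$
\|P_ru_j\|_2\le(n/r)^n\|\chi_j\psi_j\|_2=O(j^{2n}r^{-n}). \tag{D2}
$$

We now split the expectations (A2) and (A3) according to $s_0$. Let $j_*=\lceil(\log t)^2\rceil$, and call a quantity *negligible* if it decays faster than every power of $t$. Both $2^{-j_*}$ and $e^{-t/(4j_*^2)}$ are negligible.

**Distant starting points.** Condition on $s_0\in I_j^\pm$ with $j\ge j_*$, so that $s_0$ is uniform on that interval. We compare with a model process:

- On $I_j^+$, the model is the static symmetric well with $a=b=1/(2j^2)$.
- On $I_j^-$, the model is the circular landscape of Appendix C. Since $d_j$ is a multiple of $2\pi j$, the initial point is uniform on its circle.

Using the same randomness, the process and its model agree up to time $t$ unless $s_0$ lies within $j^{2n+1}+\sqrt2\max_{r\le t}|W_r|$ of an end of the interval. This event has probability

$$
O\big((j^{2n+1}+\sqrt t)\,2^{-j}\big).
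$$

The sum of these errors over $j\ge j_*$ is negligible, and so is the mass of the intervening gaps. By Eq. (4), distant starting points contribute

$$
\frac1Z\sum_{j\ge j_*}(m_j^++A_jm_j^-)\,e^{-t/j^2} \tag{D3}
$$

to $C(t)$, up to a negligible error.

**The remaining starting points.** Suppose that $s_0$ lies anywhere to the left of $I_{j_*}^+$. The drift is bounded, and $d_{j_*}$ grows faster than every power of $t$. The probability of crossing $I_{j_*}^+$ by time $t$ is therefore negligible, uniformly in $s_0$.

Without such a crossing, $k\ge j_*^{-2}$ and $a\ge j_*^{-2}/4$ along the path. Consequently $B_r(s_0)$ is negligible, uniformly for $r\ge t/2$. The contribution of all these starting points to Eq. (A3) is negligible as well.

Apply Eq. (A2) to the interval $I$ lying between $I_{j_*}^-$ and $I_{j_*}^+$. The first term is negligible. So is the integral over $r\ge t/2$, because $g$ is supported on the negative half-line. Since $\mathbf 1_Iu=\sum_{j<j_*}u_j$, Eq. (D2) bounds the integral over $r\le t/2$ by

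$$
O(j_*^{2n+1}t^{1-n})=o(t^{-\gamma}).
$$

**Asymptotics.** Combining Eqs. (D1) and (D3), and comparing the sum with an integral, gives

$$
C(t)=\frac\beta Z\sum_{j\ge j_*}j^{-1-2\gamma}e^{-t/j^2}+o(t^{-\gamma})\ \sim\ \frac{\beta\,\Gamma(\gamma)}{2Z}\,t^{-\gamma}.
$$

In Eq. (A3), only the intervals $I_j^+$ with $j\ge j_*$ make a non-negligible contribution. The same coupling gives

$$
\Phi f(t)\ \sim\ \frac1{8Z}\sum_{j\ge j_*}j^{-5-2\alpha}e^{-t/(2j^2)}\ \sim\ \frac{\Gamma(\mu)}{16Z}\Big(\frac t2\Big)^{-\mu}.
$$

The argument for well 0 is identical, with $a$ and $b$ exchanged. ∎

## References

[1] A. C. Costa, G. Sridhar, C. Wyart and M. Vergassola, Fluctuating landscapes and heavy tails in animal behavior, arXiv:2301.01111.

[2] A. Hammond, E. Mossel and G. Pete, Exit time tails from pairwise decorrelation in hidden Markov chains, with applications to dynamical percolation, arXiv:1111.6618, Theorem 1.1.

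[3] S. B. Lowen and M. C. Teich, Fractal renewal processes generate $1/f$ noise, Phys. Rev. E **47**, 992 (1993).

[4] M. Bianucci and R. Mannella, Waiting-time tails and the long-lag memory kernel of renewal-driven systems, arXiv:2612.26074.

[5] S. Vajna, B. Tóth and J. Kertész, Modelling bursty time series, arXiv:1211.1175.

[6] A. Dechant, J. Garnier-Brun and S.-i. Sasa, Thermodynamic bounds on correlation times, arXiv:2303.13038.

[7] C. Kipnis and S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, Commun. Math. Phys. **104**, 1 (1986).

[8] D. R. Cox, *Renewal Theory* (Methuen, London, 1962).
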